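\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Tight Bound of Incremental Cover Trees\\
for Dynamic Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic diversification asks for $k$ mutually distant items from a pool that
changes over time. \emph{Incremental cover tree} (ICT) methods store the pool
in a cover tree with base $b>1$ and pick the items from one of its layers.
Marienwald, Pronobis, M\"uller and Nakajima showed that the two greedy
variants, ICT Greedy and ICT Inherit, have approximation factor exactly
$2+2b/(b-1)$, which is $6$ for $b=2$. We give a self-contained proof of their
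upper bound in a few lines. A closest pair of the output identifies a cover of
the pool by fewer than $k$ small balls, and the pigeonhole principle does the
rest. No good solution has to be constructed inside the layer, and the
approximation guarantee of the greedy algorithm is not needed. We then prove
tightness with one planar family of examples, which serves every base, every
$k\ge2$ and all three ICT variants.
\end{abstract}

\section{Introduction}

Search engines, databases and recommender systems can display only a few items
at a time, and little is gained if these items are nearly identical. A standard
model for choosing them is the following.

\begin{definition}[Diversification problem]
Given a finite set $V$ with a metric $d$ and an integer $2\le k\le|V|$, find a
$k$-element subset $S\subseteq V$ that maximizes the diversity
\[
\dv(S)=\min\{d(s,s'): s,s'\in S,\ s\ne s'\}.
\]
The maximum value is denoted by $d^*$.
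\end{definition}

Finding an exact solution is NP-hard \cite{Erkut}. The greedy max-min (GMM)
algorithm achieves diversity at least $d^*/2$, and no polynomial time algorithm
guarantees a larger fraction of $d^*$ unless $\mathrm{P}=\mathrm{NP}$
\cite{Ravi}.

For pools in which items arrive and expire, Drosou and Pitoura (2014)
\cite{Drosou} proposed to maintain a cover tree \cite{Beygelzimer} and to
select from its highest layer with at least $k$ nodes. For base $2$, they
proved the guarantee $d^*/8$. Marienwald, Pronobis, M\"uller and Nakajima
(2018) \cite{MPMN} raised it to $d^*/6$ for the selection rules ICT Greedy and
ICT Inherit, and showed that this is best possible.

Their proof of the upper bound, the only one we know of, has five steps.
It (i) bounds the ratio $\beta$ between $d^*$ and the scale of the layer,
(ii) moves an optimal solution into the layer, and (iii) applies the guarantee
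of GMM there. Since ICT Inherit does not start from a single point, it
(iv) reopens the induction in \cite{Ravi} and verifies a new base case over the
admissible range of $\beta$. Finally, it (v) determines the worst value of
$\beta$. Steps (ii) and (iii) form the usual core-set argument
\cite{Indyk,Ceccarello}, which is also used in later work on dynamic
diversification with deeper layers of the tree \cite{Pellizzoni}.

Our aim is to show that the counting behind step (i) is enough by itself, once
it is applied to the right set. That set is the partial solution just before a
closest pair of the output is completed. Steps (ii)--(v) then disappear, and
both selection rules are treated together. We also shorten the proof of
tightness, by reading the layers off the insertion rule instead of verifying
the tree invariants example by example.

The tools are classical. The counting is the easy direction of the duality
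between dispersing $k$ points and covering with $k-1$ balls (see \cite{Shier}).
That a farthest-point step certifies a cover goes back to Gonzalez
\cite{Gonzalez}, and is often called the anticover property
\cite{Indyk,Ceccarello}. Together these give a well-known analysis of GMM; see
\cite{PPZ} for a recent instance. In a similar spirit, Wilson \cite{Wilson}
analyzes farthest-point selection on a cover of the input for the $k$-center
objective. Our examples adapt the two given for $k=2$ in \cite{MPMN}. What is
new here is the shorter route to the bounds, not the bounds themselves.

\section{Background}

We write $d(v,T)=\min_{t\in T}d(v,t)$ for a nonempty set $T$. As in
\cite{MPMN}, performance is measured in the worst case, which includes random
choices and tie-breaking.

\begin{definition}[Approximation factor]
A method has approximation factor $\alpha$ if $d^*/\dv(S)\le\alpha$ for every
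instance and every possible output $S$. The factor is tight if no smaller
number has this property.
\end{definition}

\subsection{Greedy Max-Min (GMM) Algorithm}

A \emph{greedy step} in a set $X$ enlarges a nonempty set $T\subsetneq X$ by a
point $s\in X$ that maximizes $d(s,T)$. GMM starts from one random point of
$X$ and makes greedy steps until it has $k$ points.

\subsection{Incremental Cover-tree (ICT) Approaches}

A cover tree for $V$ with base $b>1$ consists of layers $C_j\subseteq V$,
indexed by levels $j\in\mathbb{Z}$, whose elements are called nodes. All
sufficiently high layers consist of one point, the root, and all sufficiently
low layers equal $V$. Three invariants hold at each level:
\begin{enumerate}
\item Nesting: $C_j\subseteq C_{j-1}$.
\item Covering: each node of $C_{j-1}$ has a parent in $C_j$ at distance at
most $b^j$.
\item Separation: distinct nodes of $C_j$ are more than $b^j$ apart.
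\end{enumerate}
Throughout, $i$ is the largest level with $|C_i|\ge k$, and $C_i$ is called the
\emph{termination layer}. The three methods of \cite{Drosou}, named as in
\cite{MPMN}, differ in how they select from it.

\paragraph{ICT Basic} Return a random $k$-element subset of $C_i$.

\paragraph{ICT Greedy} Run GMM in $C_i$.

\paragraph{ICT Inherit} Start from $C_{i+1}$, and make greedy steps in $C_i$
until there are $k$ points.

\subsubsection{Approximation Factor}

The following is the result to be reproved. Neither it nor any other cited
result is used in our proofs.

\begin{proposition}[\cite{MPMN}]\label{prop:main}
Let $\beta=d^*/b^i$. Then $\beta<2b^2/(b-1)$, and every output $S$ of
ICT Greedy or ICT Inherit satisfies
\begin{equation}\label{eq:known}
\dv(S)\ge\max\left\{\frac{d^*}{\beta},\
\frac{d^*}{2}\left(1-\frac1\beta\,\frac{2b}{b-1}\right)\right\}.
\end{equation}
These two methods have approximation factor $2+2b/(b-1)$, and ICT Basic has the
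factor $2b^2/(b-1)$ of \cite{Drosou}. All three factors are tight.
\end{proposition}

\subsection{Diversification of Dynamic Data}

The upper bounds rely only on the invariants, so they hold after any sequence
of additions and removals. For tightness, we need to know where a new point $p$
is placed:
\begin{equation}\label{eq:insert}
p\text{ joins the layers }C_j\text{ with }j<h,\qquad\text{where }
h=\min\{j: d(p,C_j)\le b^j\}.
\end{equation}
We say that $p$ \emph{enters at level} $h-1$. This is the unique way to add $p$
that preserves the invariants and leaves the earlier points in their layers
(Appendix~\ref{app:insert}).

\section{Theoretical Analysis}\label{sec:theory}

We begin with a property of the termination layer that does not depend on the
selection rule. Let
\[
R=b^i+b^{i-1}+b^{i-2}+\dots=\frac{b}{b-1}\,b^i .
\]

\begin{theorem}\label{thm:cover}
Suppose that $T\subseteq V$ has fewer than $k$ points, and that every node of
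$C_i$ is within distance $r$ of a point of $T$. Then $d^*<2(r+R)$.
\end{theorem}

\begin{proof}
From any $v\in V$, finitely many parent links lead to $C_i$, so $d(v,C_i)<R$ by
covering. Hence $d(v,T)<r+R$. Two of the $k$ points of an optimal solution
share a nearest point in $T$, and are therefore less than $2(r+R)$ apart.
\end{proof}

Taking for $T$ the layer above $C_i$ gives the bound for arbitrary selection.

\begin{corollary}\label{cor:basic}
We have
\begin{equation}\label{eq:basic}
d^*<2(b^{i+1}+R)=\frac{2b^2}{b-1}\,b^i .
\end{equation}
In particular, ICT Basic has approximation factor $2b^2/(b-1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cover} with $T=C_{i+1}$ and $r=b^{i+1}$. By separation,
any output has diversity above $b^i$.
\end{proof}

Taking for $T$ a partial solution gives the bound for greedy selection.

\begin{theorem}\label{thm:greedy}
Every output $S$ of ICT Greedy or ICT Inherit satisfies $\dv(S)>b^i$ and
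\begin{equation}\label{eq:greedy}
d^*<2\bigl(\dv(S)+R\bigr)<\left(2+\frac{2b}{b-1}\right)\dv(S).
\end{equation}
\end{theorem}

\begin{proof}
Separation gives $\dv(S)>b^i$, and with it the second inequality. For the
first, let $s,s'$ be a closest pair of $S$. If both were inherited from
$C_{i+1}$, then $\dv(S)>b^{i+1}$ and Eq.~\eqref{eq:basic} suffices. Otherwise
the later of the two, say $s$, was added by a greedy step to a set $T\ni s'$
with $|T|<k$. Thus
\[
d(c,T)\le d(s,T)\le d(s,s')=\dv(S)\qquad\text{for all }c\in C_i,
\]
and Theorem~\ref{thm:cover} applies with $r=\dv(S)$.
\end{proof}

This proves everything in Proposition~\ref{prop:main} except tightness. Indeed,
Eq.~\eqref{eq:basic} is the bound on $\beta$, and the two entries of the
maximum in Eq.~\eqref{eq:known} are $b^i$ and $d^*/2-R$. The paper \cite{MPMN}
also estimates the most diverse subset of $C_i$. We did not need that estimate,
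but include it in Appendix~\ref{app:best} for completeness.

\section{Tightness of Performance Bounds}\label{sec:tight}

The analysis suggests what a bad instance looks like: two chains of parent
links, each of length almost $R$, that point in opposite directions. Both
examples in \cite{MPMN} have this shape. We merge them by making the distance
from the root to the chains a parameter.

\begin{theorem}\label{thm:tight}
For every $b>1$ and $k\ge2$, the factors $2+2b/(b-1)$ for ICT Greedy and
ICT Inherit and $2b^2/(b-1)$ for ICT Basic are tight. This holds already in the
Euclidean plane, for trees built by insertions alone.
\end{theorem}

\begin{proof}
Choose $1<a\le\ell\le b$ and an integer $n\ge1$. Let $x_0=\ell$ and
$x_t=x_{t-1}+b^{1-t}$ for $t\ge1$, so that $x_n\to\ell+b/(b-1)$ as
$n\to\infty$. Starting from the root $o=(0,0)$, insert in order
\[
u=(0,a),\quad(\pm x_0,0),\quad(\pm x_1,0),\quad\dots,\quad(\pm x_n,0).
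\]
For each new point, the nearest earlier point is its predecessor on the same
ray from $o$. For $u$ and $(\pm x_0,0)$ this is the root, at a distance in
$(1,b]$, so by rule~\eqref{eq:insert} they enter at level $0$. For
$(\pm x_t,0)$ with $t\ge1$ it is, inductively, a node of $C_{1-t}$ at distance
$b^{1-t}$, so they enter at level $-t$.

Next, insert $k-2$ remote points on the horizontal axis, each farther than
$\max\{b,2x_n\}$ from all earlier points. They all join $C_1$. Thus $C_1$
consists of $o$ and the remote points, $|C_1|=k-1$, and the termination layer
is
\[
C_0=C_1\cup\{u,(\ell,0),(-\ell,0)\}.
\]
The remote points together with $(\pm x_n,0)$ show that $d^*\ge2x_n$.

For ICT Greedy and ICT Inherit, take $\ell=a$. The output of ICT Inherit
contains $o$, and so does that of ICT Greedy when it starts there. Having $k$
points, the output also contains a node of $C_0\setminus C_1$, which is at
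distance $a$ from $o$. For ICT Basic, take $\ell=b$ and the possible output
$C_1\cup\{u\}$. In each case $\dv(S)\le a$. Letting $n\to\infty$ and
$a\downarrow1$, we obtain
\[
\frac{d^*}{\dv(S)}\ge\frac{2x_n}{a}\longrightarrow
\begin{cases}
2+\dfrac{2b}{b-1}&\text{for }\ell=a,\\[2ex]
2b+\dfrac{2b}{b-1}=\dfrac{2b^2}{b-1}&\text{for }\ell=b.
\end{cases}
\]
These limits match Theorem~\ref{thm:greedy} and Corollary~\ref{cor:basic}.
\end{proof}

\paragraph{Example for $b=2$}
Let $k=2$ and $a=1+\mu$ with $\mu>0$ small. For $\ell=a$, the sequence $x_t$ is
$1+\mu,\ 2+\mu,\ 2.5+\mu,\ 2.75+\mu,\dots$, and $d^*$ approaches $6+2\mu$. Here
$u$ may be omitted, so the instance lies on a line. For $\ell=2$, the sequence
is $2,\ 3,\ 3.5,\ 3.75,\dots$, and $d^*$ approaches $8$. In both cases the
selected pair has diversity $1+\mu$.

\section{Conclusion}

ICT methods diversify a changing pool by selecting from a single layer of a
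cover tree, and their exact approximation factors were determined in
\cite{Drosou,MPMN}. We have derived all three upper bounds from one inequality,
$d^*<2(r+R)$. The layer above the termination layer supplies $r=b^{i+1}$, and
greedy selection supplies $r=\dv(S)$. For $b=2$, these two choices account for
the factors $8$ and $6$, and one family of examples shows that neither can be
lowered for any $k$.

\begin{thebibliography}{99}

\bibitem{Beygelzimer}
A.~Beygelzimer, S.~Kakade, and J.~Langford.
Cover trees for nearest neighbor.
In \emph{Proc. of ICML}, pages 97--104, 2006.

\bibitem{Ceccarello}
M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal.
MapReduce and streaming algorithms for diversity maximization in metric spaces
of bounded doubling dimension.
\emph{Proceedings of the VLDB Endowment}, 10(5):469--480, 2017.

\bibitem{Drosou}
M.~Drosou and E.~Pitoura.
Diverse set selection over dynamic data.
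\emph{IEEE Transactions on Knowledge and Data Engineering},
26(5):1102--1116, 2014.

\bibitem{Erkut}
E.~Erkut.
The discrete $p$-dispersion problem.
\emph{European Journal of Operational Research}, 46(1):48--60, 1990.

\bibitem{Gonzalez}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{Indyk}
P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~S. Mirrokni.
Composable core-sets for diversity and coverage maximization.
In \emph{Proc. of PODS}, pages 100--108, 2014.

\bibitem{MPMN}
H.~Marienwald, W.~Pronobis, K.-R. M\"uller, and S.~Nakajima.
Tight bound of incremental cover trees for dynamic diversification.
arXiv:1806.06126, 2018.

\bibitem{Pellizzoni}
P.~Pellizzoni, A.~Pietracaprina, and G.~Pucci.
Fully dynamic clustering and diversity maximization in doubling metrics.
arXiv:2302.07771, 2023.

\bibitem{PPZ}
A.~Pietracaprina, G.~Pucci, and S.~Zanon.
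Streaming algorithms for robust max-min diversification.
arXiv:2610.01456, 2026.

\bibitem{Ravi}
S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi.
Facility dispersion problems: Heuristics and special cases.
In \emph{Proc. of WADS}, pages 355--366, 1991.

\bibitem{Shier}
D.~R. Shier.
A min-max theorem for $p$-center problems on a tree.
\emph{Transportation Science}, 11(3):243--252, 1977.

\bibitem{Wilson}
J.~R. Wilson.
Approximating $k$-center via farthest-first on $\delta$-covers.
arXiv:2603.13184, 2026.

\end{thebibliography}

\appendix

\section{Incremental Insertion}\label{app:insert}

Let $p$ be a point not yet in the tree. The inequality $d(p,C_j)\le b^j$ holds
at all sufficiently high levels and fails at all sufficiently low ones, so the
minimum $h$ in rule~\eqref{eq:insert} exists. Suppose that the earlier points
keep their layers. By nesting, $p$ must join exactly the layers below some
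level $h'$. Separation is preserved if and only if $h'\le h$. Covering is
preserved if and only if $d(p,C_{h'})\le b^{h'}$, since $p$ is its own parent
further down. Both hold precisely when $h'=h$.\footnote{We use this
specification rather than the pseudocode of \cite[Algorithm~4]{MPMN}, whose
stopping test can end the descent too early when $b<2$ and thereby violate
separation.}

\section{The Most Diverse Subset of the Termination Layer}\label{app:best}

Apart from separation and the bound on $\beta$, Theorem~1 of \cite{MPMN}
consists of the following estimate. The proof is the transfer argument given
there (see also \cite[Lemma~1]{Ceccarello}).

\begin{proposition}
A most diverse $k$-element subset $C$ of $C_i$ satisfies
\[
\dv(C)>\max\{b^i,\ d^*-2R\},\qquad\text{and hence}\qquad
d^*<\dv(C)+2R<\left(1+\frac{2b}{b-1}\right)\dv(C).
\]
\end{proposition}

\begin{proof}
Separation gives $\dv(C)>b^i$, which suffices if $d^*\le2R$. Otherwise, replace
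each point of an optimal solution by a node of $C_i$ at distance less than $R$.
The replacements are more than $d^*-2R>0$ apart, and in particular they are $k$
distinct nodes.
\end{proof}

\end{document}
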